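\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\co}{co}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}

\title{Cyclic quasi-monotonicity of finite order and the finite intersection property with several points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cyclically quasi-monotone bifunctions have the finite intersection property. We study what remains of it when only cycles of length at most $m$ are excluded, for bifunctions on a compact convex subset of $\R^d$ whose zero sublevel sets in the second argument are closed and convex. Let $\tau_m(d)$ be the number of points needed, in the worst case, so that every Minty inequality holds at one of them. We prove that $d^{1/9-o(1)}\leq\tau_3(d)\leq\lceil\sqrt{d+1}\rceil$, whereas $\tau_4(d)=(\log d)^{1+o(1)}$. The least order $m$ for which two points suffice is $\Theta(\log\log d)$, while one point requires order $d+1$. All lower bounds come from smooth single-valued operators.

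\bigskip
\noindent{\bf Keywords:} Minty equilibrium problem, Cyclic quasi-monotonicity, Finite intersection property, Directed girth

\bigskip
\noindent{\bf MSC (2020):} 47H05, 47J20, 52A35, 05C20
\end{abstract}

\section{Introduction}

Let $C\subset\R^d$ be non-empty, compact and convex, and let $f:C\times C\to\R$ be a bifunction. The \emph{equilibrium problem} of Blum and Oettli \cite{BO} asks for
\begin{equation}\label{EP}
x\in C\text{ with }f(x,y)\geq0\text{ for every }y\in C,\tag{EP}
\end{equation}
and the \emph{Minty equilibrium problem} asks for a common point of the sets
\[
F_x:=\{y\in C:\ f(x,y)\leq0\},\qquad x\in C.
\]

Cotrina and Svensson \cite{CS} base their existence theory on the finite intersection property of these sets. They derive it from cyclic quasi-monotonicity \cite[Proposition 2.1]{CS}, which forbids cycles of every length along which $f$ is positive; see also \cite{DH,DP,KQ} for this notion. In their main theorem the sets $F_x$ are moreover closed and convex.

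The purpose of this paper is to measure how far, for closed convex $F_x$, the assumption on cycles can be weakened. Suppose that only cycles of length at most $m$ are forbidden. A routine use of Helly's theorem shows that a Minty solution is guaranteed exactly when $m\geq d+1$. For smaller $m$ we ask for a few points that together meet every $F_x$, and we denote by $\tau_m(d)$ the number needed in the worst case. For large $d$ and an absolute constant $c>0$ we obtain
\[
\frac{c\,d^{1/9}}{(\log d)^{1/3}}\leq\tau_3(d)\leq\lceil\sqrt{d+1}\,\rceil,
\qquad
\frac{c\log d}{\log\log d}\leq\tau_4(d)\leq\lceil\log_2(d+1)\rceil .
\]
Thus the growth drops from polynomial to logarithmic exactly at order four. We also show that the least order for which two points suffice lies between $(1-o(1))\log_2\log_2d$ and $(2+o(1))\log_2\log_2d$. Allowing a second point therefore reduces the required order doubly exponentially.

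The closest earlier work that we know concerns finite digraphs in which every $k$ vertices have a common predecessor. Erd\H{o}s \cite{Er} showed that a tournament of this kind has more than $2^k$ vertices. Anbalagan et al.\ \cite{An}, going beyond an example of Charbit \cite{Ch}, proved that such digraphs can have arbitrarily large girth. For $k=2$, Kor\'andi and Sudakov \cite{KS} bounded the girth by $2\log_2\log_2N$, where $N$ is the number of vertices. Replacing one undominated point by a jointly undominated set is also the idea behind Condorcet winning sets \cite{ELS}.

Our upper bounds are short: they combine Helly's theorem with Erd\H{o}s's halving argument, and give a convex analogue of the bound in \cite{KS}. The main work is in the lower bounds. Placing the digraphs of \cite{An} on the vertices of a simplex shows that $\tau_m(d)$ is unbounded in $d$, but by \cite{Er} this method cannot give more than a logarithm. For order three we have to place exponentially many vertices in a space of polynomial dimension, and to control all their convex combinations.

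Section \ref{prelim} fixes the notation, and Section \ref{upper} contains the upper bounds. Section \ref{digraphs} explains how to turn digraphs into smooth operators. The main result is proved in Section \ref{main}. Section \ref{appl} draws consequences for variational inequalities and quasi-equilibrium problems.

\section{Preliminaries and notations}\label{prelim}

We write $[N]=\{1,\dots,N\}$, and $\one[\,\cdot\,]$ for the indicator of a statement. Logarithms without a base are natural. If $\mu$ is a probability measure on a finite set, $\langle\mu,\varphi\rangle$ is the mean of the function $\varphi$.

A \emph{digraph} is a set with a binary relation $\to$. If $u\to v$, this pair is an \emph{arc} and $u$ is a \emph{predecessor} of $v$. A \emph{walk} of length $r$ is a sequence $v_0\to v_1\to\dots\to v_r$, with repetitions allowed. It is \emph{closed} if $r\geq1$ and $v_r=v_0$. The \emph{girth} is the least length of a closed walk, or $+\infty$ if there is none.

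Throughout, $m\geq2$. A bifunction $f$ is \emph{$m$-cyclically quasi-monotone} on $C$ if the digraph on $C$ defined by
\begin{equation}\label{arc}
x\to y\iff f(x,y)>0
\end{equation}
has girth greater than $m$. We call $m$ the \emph{order}. Order two is quasi-monotonicity, and cyclic quasi-monotonicity means that the property holds for every order. For an operator $T:\R^d\to\R^d$, these terms refer to $f_T(x,y):=\langle T(x),y-x\rangle$.

We use two classical results.
\begin{itemize}
\item \emph{Helly's theorem.} If a family of compact convex subsets of $\R^d$ has empty intersection, then so does a subfamily with at most $d+1$ members.
\item \emph{Harris's inequality} \cite{Ha}. Let $P$ be a random subset of a finite set, whose elements are chosen independently. If the events $\mathcal A_1,\dots,\mathcal A_k$ are preserved when $P$ is replaced by a subset, then $\Pr(\bigcap_l\mathcal A_l)\geq\prod_l\Pr(\mathcal A_l)$.
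\end{itemize}

\section{The finite intersection property with several points}\label{upper}

\begin{definition}
The bifunction $f$ has the \emph{$k$-point finite intersection property} (fip$_k$) on $C$ if, for every finite non-empty $A\subset C$, there are $x_1,\dots,x_k\in C$ with
\[
\max_{y\in A}\min_{l\in[k]}f(y,x_l)\leq0 .
\]
A \emph{Minty set} is a subset of $C$ that meets $F_y$ for every $y\in C$.
\end{definition}

The case $k=1$ is the fip of \cite{CS}, and their compactness argument carries over.

\begin{lemma}
If $C$ is compact and the sets $F_y$ are closed, then $f$ has the fip$_k$ if and only if it has a Minty set with at most $k$ points.
\end{lemma}
\begin{proof}
Consider the closed sets $\{(x_1,\dots,x_k)\in C^k: x_l\in F_y\text{ for some }l\}$, for $y\in C$. The first condition says that every finite subfamily has a common point, and the second that the whole family does. Since $C^k$ is compact, they are equivalent.
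\end{proof}

Call $(f,C)$ \emph{$m$-admissible} in $\R^d$ if $C\subset\R^d$ is non-empty, compact and convex, $f$ is $m$-cyclically quasi-monotone on $C$, and every $F_x$ is closed and convex. We define $\tau_m(d)$ as the least $k$ such that all these pairs have the fip$_k$. It is non-increasing in $m$.

\begin{proposition}\label{ub}
Let $k,d\geq1$. Each of the following conditions implies $\tau_m(d)\leq k$:
\begin{enumerate}
\item $m\geq d+1$;
\item $k^{m-1}\geq d+1$;
\item $k^{\lfloor m/2\rfloor-1}\geq\log_2(d+1)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Suppose that an $m$-admissible pair has no Minty set with at most $k$ points. In the digraph \eqref{arc}, any $k$ points then have a common predecessor. Splitting a set into at most $k$ groups gives, by induction on $r\geq0$:
\begin{equation}\label{tree}
\text{any $k^r$ points are reached from one point by walks of length exactly $r$.}
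\end{equation}
Also $\bigcap_xF_x=\emptyset$. By Helly's theorem there is $D\subset C$ with $|D|\leq d+1$ such that every point of $C$ has a predecessor in $D$.

In case 1, following predecessors inside $D$ produces a closed walk of length at most $d+1$, a contradiction.

In case 2, some $y$ reaches every point of $D$ in $m-1$ steps. A predecessor of $y$ in $D$ closes a walk of length $m$, a contradiction.

In case 3, put $r=\lfloor m/2\rfloor$ and $q=k^{r-1}$. For $x,y\in D$, write $x\Rightarrow y$ if there is a walk of length $r$ in $C$ from $x$ to $y$. This relation is asymmetric because $2r\leq m$. By \eqref{tree} and the choice of $D$, any $q$ points of $D$ have a common $\Rightarrow$-predecessor in $D$.

Let $D_0=D$. If $D_i\neq\emptyset$, asymmetry yields $y_{i+1}\in D_i$ with fewer than $|D_i|/2$ $\Rightarrow$-predecessors in $D_i$; let $D_{i+1}$ be the set of them. Then $D_i$ is the set of common $\Rightarrow$-predecessors of $y_1,\dots,y_i$, so it is non-empty for $i\leq q$. Hence $1\leq|D_q|<(d+1)2^{-q}\leq1$, a contradiction.
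\end{proof}

\section{From digraphs to operators}\label{digraphs}

\begin{definition}
An \emph{$(m,k)$-example} in $\R^d$ consists of a $C^\infty$ operator $T:\R^d\to\R^d$ that is $m$-cyclically quasi-monotone on $\R^d$, and a polytope $C$ on which $f_T$ has no Minty set with at most $k$ points.
\end{definition}

Since $f_T(x,\cdot)$ is affine, such an example proves that $\tau_m(d)>k$. It is enough to prescribe $T$ at finitely many points.

\begin{lemma}\label{smooth}
Let $z_1,\dots,z_N\in\R^d$, let $C=\co\{z_1,\dots,z_N\}$, and let $g_1,\dots,g_N$ be affine functions with $g_i(z_i)=0$. Assume that
\begin{enumerate}
\item the digraph on $[N]$ in which $i\to p$ means that $i\neq p$ and $g_i(z_p)\geq0$ has girth greater than $m$;
\item for any $k$ points of $C$, some $g_i$ is positive at all of them.
\end{enumerate}
Then there is an $(m,k)$-example in $\R^d$.
\end{lemma}
\begin{proof}
Write $g_i(x)=\langle z_i^*,x-z_i\rangle$. The points $z_i$ are distinct, since there is no closed walk of length two. Choose disjoint open balls $B_i$ centred at $z_i$, so small that $g_i(z_p)<0$ implies $\langle z_i^*,y-x\rangle<0$ for all $x\in B_i$ and $y\in B_p$. Take $C^\infty$ functions $\rho_i\geq0$ with compact support in $B_i$ and $\rho_i(z_i)=1$, and set $T=\sum_i\rho_iz_i^*$.

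Suppose that $f_T(x_s,x_{s+1})>0$ for $s=1,\dots,r$, where $r\leq m$ and $x_{r+1}=x_1$. Each $x_s$ lies in a ball $B_{i_s}$, and $\langle z_{i_s}^*,x_{s+1}-x_s\rangle>0$. If all $i_s$ coincide, summing these inequalities gives $0>0$. Otherwise, each step with $i_s\neq i_{s+1}$ is an arc on $[N]$, and these steps form a closed walk of length at most $m$. Both cases are impossible, so $T$ is $m$-cyclically quasi-monotone.

Finally, $f_T(z_i,\cdot)=g_i$, so assumption 2 excludes Minty sets with at most $k$ points.
\end{proof}

\begin{example}\label{simplex}
Let $d\geq2$, and let $b_i$ be the barycentric coordinates of a $d$-simplex, indexed modulo $d+1$. Put $g_i=d\,b_{i+1}-\sum_{p\neq i,i+1}b_p$, and let the $z_i$ be the vertices. The digraph of Lemma \ref{smooth} is a cycle of length $d+1$. Moreover $g_i(x)>0$ whenever $b_{i+1}(x)$ is a largest coordinate of $x$. So there is a $(d,1)$-example in $\R^d$.
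\end{example}

In the next lemma, the dimension of the example depends on a space of functions, not on the number of vertices.

\begin{lemma}\label{real}
Let $V$ be a finite digraph of girth greater than $m$, and let $E$ be a linear subspace of $\R^V$. Assume that for any probability measures $\mu_1,\dots,\mu_k$ on $V$ there are $u\in V$ and $\varphi\in E$ such that
\begin{equation}\label{witness}
\varphi(u)=0,\qquad u\to v\ \text{ whenever }\varphi(v)>0,
\end{equation}
and $\langle\mu_l,\varphi\rangle>0$ for all $l$. Then there is an $(m,k)$-example in $\R^d$ for every $d\geq\dim E+2$.
\end{lemma}
\begin{proof}
After scaling $\varphi$ we may require $\langle\mu_l,\varphi\rangle>1$ for all $l$. This is an open condition on the compact set of $k$-tuples of measures. Hence finitely many pairs $(u_i,\varphi_i)$, $i\in[N]$, satisfying \eqref{witness} serve all the tuples.

Let $s_i=i/N$, and let $\delta_u\in E^*$ be evaluation at $u$. In $E^*\times\R^2$ define
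\[
z_i=(\delta_{u_i},s_i,s_i^2),\qquad g_i(\xi,s,s')=\xi(\varphi_i)-(s'-2s_is+s_i^2).
\]
Then $g_i(z_p)=\varphi_i(u_p)-(s_i-s_p)^2$, and in particular $g_i(z_i)=0$. If $i\neq p$ and $g_i(z_p)\geq0$, then $\varphi_i(u_p)>0$, so $u_i\to u_p$. This gives assumption 1 of Lemma \ref{smooth}.

Given convex combinations $x_l=\sum_p\lambda_{lp}z_p$, $l\in[k]$, let $\mu_l$ be the corresponding combinations of the point masses at the $u_p$. For a suitable $i$ we have $g_i(x_l)\geq\langle\mu_l,\varphi_i\rangle-1>0$ for all $l$, which is assumption 2. It remains to embed $E^*\times\R^2$ in $\R^d$ and extend the $g_i$ affinely.
\end{proof}

We now describe digraphs with the property studied in \cite{An}. We give a direct construction because both its size and its structure are needed. Let $k\geq2$ and $n_i=1+k+\dots+k^i$. A \emph{chain} in $[a]$ is a sequence
\[
H_0\subset H_1\subset\dots\subset H_{m-1}\subset[a],\qquad |H_0|=1,\quad|H_i|\leq n_i,
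\]
where the inclusions need not be strict. For a chain $v$ we write $H_i(v)$ for its terms and $j(v)$ for the element of $H_0(v)$. Let $G_a$ be the digraph on the chains in which $u\to v$ means that
\[
H_i(v)\subset H_{i+1}(u)\ \text{ for }0\leq i\leq m-2,\qquad\text{and}\qquad j(u)\notin H_{m-1}(v).
\]
Given chains $v_1,\dots,v_k$ and $j\in[a]$, the formulas
\begin{equation}\label{join}
H_0=\{j\},\qquad H_{i+1}=\{j\}\cup H_i(v_1)\cup\dots\cup H_i(v_k)\quad(0\leq i\leq m-2)
\end{equation}
define a chain, because $n_{i+1}=1+kn_i$.

\begin{proposition}\label{chains}
For every $a$, the digraph $G_a$ has girth greater than $m$. For $a=n_m$ it has at most $2^{4k^m-4}$ vertices, and any $k$ of them have a common predecessor. Consequently there is an $(m,k)$-example in $\R^d$ whenever $\log_2(d+1)\geq4k^m$.
\end{proposition}
\begin{proof}
If $v_1\to\dots\to v_r$ with $1\leq r\leq m$, then $j(v_r)\in H_{r-1}(v_1)\subset H_{m-1}(v_1)$. So $v_r\to v_1$ fails.

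Let $a=n_m$. Choosing $H_{m-1},\dots,H_0$ in this order shows that there are at most $2^{n_m+\dots+n_1}$ chains. The exponent is at most $2(k+\dots+k^m)\leq4k^m-4$. Given $v_1,\dots,v_k$, there is $j\notin\bigcup_lH_{m-1}(v_l)$, since $a>kn_{m-1}$. Then \eqref{join} defines a common predecessor $u$.

Finally, apply Lemma \ref{real} with $E$ the space of all functions. Choose $v_l$ in the support of $\mu_l$, take $u$ as above, and let $\varphi(v)=\one[u\to v]$.
\end{proof}

\begin{remark}
For $k=2$ these digraphs have girth at least $\log_2\log_2N-1$, where $N$ is the number of vertices. So the bound of \cite[Theorem 4]{KS} is asymptotically sharp up to a factor of two.
\end{remark}

\section{Lower bounds}\label{main}

Proposition \ref{chains} spends one dimension on each chain, so the logarithm of the dimension is bounded by $4k^m$. Our main result lowers this to a constant multiple of $k^{m-3}\log k$, for fixed $m$. For order three the dimension becomes polynomial in $k$.

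\begin{theorem}\label{mainthm}
Let $m\geq3$, $k\geq2$ and $n=n_{m-2}$. Let $a$ be a positive multiple of $k$ with $a\geq80kn^2\log a$. Then there is an $(m,k)$-example in $\R^d$ for every
\[
d\geq4a^{2+n_0+\dots+n_{m-3}}.
\]
\end{theorem}

The idea is to add a second kind of arc to $G_a$. Every vertex $v$ receives a sparse set $P(v)\subset[a]$, and the new arcs into $v$ start at vertices $u$ with $j(u)\in P(v)$. Measures with large support are handled by the new arcs, because their sets $P(v)$ cover almost all of $[a]$. Measures with small support are handled by the old arcs, through a polynomial of low degree.

We keep the notation of the theorem, and note that $3\leq k+1\leq n\leq a$ and $a>900$. A \emph{short chain} is the part $(H_0,\dots,H_{m-2})$ of a chain. There are at most $a^{n_0+\dots+n_{m-2}}\leq a^{2n}$ short chains. A \emph{name} is a pair $\nu=(h,e)$, where $h$ is a short chain and $e\in[a^{2n}]$. There are at most $a^{4n}$ names.

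\begin{lemma}\label{code}
One can assign a set $P(\nu)\subset[a]$ to every name so that:
\begin{enumerate}
\item for any $a/k$ distinct names, fewer than $a/(2k)$ elements of $[a]$ lie outside the union of their sets;
\item for every short chain $h$ and all functions $w_1,\dots,w_k:[a]\to[0,3]$ with $\sum_{p\in[a]}w_l(p)\leq3n$ for each $l$, there is $e$ such that
\[
\sum_{p\in P(h,e)}w_l(p)<1\quad\text{for all }l\in[k].
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Put each element of $[a]$ in each $P(\nu)$ independently, with probability $1/(8n)$.

Let $s=a/k$. Summing over the choices of $s$ names and of a set of at least $a/(2k)$ uncovered elements, we see that property 1 fails with probability at most
\[
a^{4ns}\,2^{a}\exp\Bigl(-\frac{sa}{16kn}\Bigr)\leq\bigl(a^{4n}\,2^k\,a^{-5n}\bigr)^s<\frac12 .
\]

For property 2, round the values of each $w_l$ up to multiples of $1/a$. It suffices to treat the rounded functions. Each has total sum at most $3n+1\leq4n$, and there are at most $(3a+1)^{ak}$ rounded $k$-tuples. Fix one of them, and fix $h$ and $e$. The sum of $w_l$ over $P(h,e)$ has mean at most $1/2$, so it is less than $1$ with probability at least $1/2$. By Harris's inequality, this happens for all $l$ with probability at least $2^{-k}$. Different values of $e$ are independent. Hence property 2 fails with probability at most
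\[
a^{2n}(3a+1)^{ak}\exp(-2^{-k}a^{2n})\leq\exp(4a^3-a^6/8)<\frac12 .
\]
So some assignment has both properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainthm}]
We construct $V$ and $E$ as required in Lemma \ref{real}.

\emph{The digraph.} A vertex $v$ is a chain together with a number $e\in[a^{2n}]$. Its \emph{name} $\nu(v)$ is obtained by forgetting $H_{m-1}$, and its \emph{type} is $t(v)=(H_0,\dots,H_{m-3})$. Write $P(v)=P(\nu(v))$. We declare $u\to v$ when the following three conditions hold:
\begin{enumerate}
\item[(i)] $H_i(v)\subset H_{i+1}(u)$ for $0\leq i\leq m-3$;
\item[(ii)] $P(u)\cap H_{m-2}(v)=\emptyset$;
\item[(iii)] either $j(u)\in P(v)$, or both $H_{m-2}(v)\subset H_{m-1}(u)$ and $j(u)\notin H_{m-1}(v)$.
\end{enumerate}

Suppose that $v_0\to\dots\to v_r=v_0$ with $1\leq r\leq m$. Traversing a loop twice if necessary, we may assume $r\geq2$. If every arc satisfies the second alternative of (iii), the underlying chains form a closed walk in $G_a$, contrary to Proposition \ref{chains}. So, after a cyclic renumbering, $j(v_0)\in P(v_1)$. Applying (i) to the $r-2$ arcs from $v_2$ to $v_r$ gives
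\[
j(v_0)=j(v_r)\in H_{r-2}(v_2)\subset H_{m-2}(v_2).
\]
This contradicts (ii) for the arc $v_1\to v_2$. Hence the girth exceeds $m$.

\emph{The function space.} Identify the names with distinct integers. Let $E$ be spanned by the following functions of $v$, where $t$ is a type, $j,p\in[a]$ and $0\leq s\leq2a$:
\begin{gather*}
\one[t(v)=t]\,\one[j\in P(v)],\qquad
\one[t(v)=t]\,\one[j\in P(v)]\,\one[p\in H_{m-2}(v)],\\
\one[t(v)=t]\,\one[j\notin H_{m-1}(v)]\,\nu(v)^s .
\end{gather*}
There are at most $a^{n_0+\dots+n_{m-3}}$ types, and $a(3a+2)$ functions for each. Thus $\dim E+2\leq d$.

Now let $\mu_1,\dots,\mu_k$ be probability measures on $V$. Choose $v_l$ in the support of $\mu_l$, and let $\Theta=\{t(v_1),\dots,t(v_k)\}$. Let $V_l$ be the set of vertices in the support of $\mu_l$ whose type lies in $\Theta$. Call $l$ \emph{large} if at least $a/k$ distinct names occur in $V_l$, and \emph{small} otherwise.

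\emph{The choice of $u$.} We first pick $j\in[a]$ outside $\bigcup_lH_{m-1}(v_l)$ such that
\[
W_l:=\{v\in V_l:\ j\in P(v)\}
\]
is non-empty for every large $l$. The first requirement excludes at most $k(kn+1)\leq kn^2<a/2$ values. By Lemma \ref{code}(1), the second excludes at most $a/2$. So $j$ exists, and we define the chain of $u$ by \eqref{join}.

For every $l\in[k]$ and $p\in[a]$, put
\[
w_l(p)=\one[p\in H_{m-2}(v_l)]+2\,\frac{\mu_l(\{v\in W_l:\ p\in H_{m-2}(v)\})}{\mu_l(W_l)},
\]
omitting the second term if $W_l=\emptyset$. Each $w_l$ takes values in $[0,3]$ and has total sum at most $3n$. By Lemma \ref{code}(2), we can choose the number $e$ of $u$ so that $\sum_{p\in P(u)}w_l(p)<1$ for all $l$. From the first term of $w_l$ we obtain
\begin{equation}\label{disjoint}
P(u)\cap H_{m-2}(v_l)=\emptyset\quad\text{for all }l.
\end{equation}

\emph{The choice of $\varphi$.} Define $\alpha\in E$ by
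\[
\alpha(v)=\one[t(v)\in\Theta]\,\one[j\in P(v)]\,\bigl(1-2|P(u)\cap H_{m-2}(v)|\bigr).
\]
The second term of $w_l$ shows that $\langle\mu_l,\alpha\rangle>0$ if $W_l\neq\emptyset$. If $W_l=\emptyset$, then $\langle\mu_l,\alpha\rangle=0$. So this mean is non-negative for all $l$, and positive for large $l$.

Let $I=\{\nu(v_l): l\text{ small}\}$, and let $J$ be the set of the other names that occur in some $V_l$ with $l$ small. Then $|I|+|J|\leq a$. As in the classical proof that cyclic polytopes are neighbourly, we use products of squares:
\[
Q(x)=\Bigl(\frac12-\prod_{b\in I}(x-b)^2\Bigr)\prod_{b\in J}(x-b)^2 .
\]
This polynomial has degree at most $2a$. It is positive on $I$, zero on $J$, and negative at all other integers. Define $\beta\in E$ by
\[
\beta(v)=\one[t(v)\in\Theta]\,\one[j\notin H_{m-1}(v)]\,Q(\nu(v)).
\]
If $l$ is small, then $\beta\geq0$ on the support of $\mu_l$ and $\beta(v_l)>0$, so $\langle\mu_l,\beta\rangle>0$. Consequently, for sufficiently large $\Lambda>\max|\beta|$, the function $\varphi=\Lambda\alpha+\beta$ satisfies $\langle\mu_l,\varphi\rangle>0$ for every $l$.

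\emph{Verification of \eqref{witness}.} Since $j\neq j(v_l)$ for all $l$, we have $t(u)\notin\Theta$ and $\varphi(u)=0$. Suppose that $\varphi(v)>0$. Then $t(v)\in\Theta$, so (i) follows from \eqref{join}. There are two cases.
\begin{itemize}
\item If $j\in P(v)$, then (iii) holds. So does (ii), since otherwise $\alpha(v)\leq-1$ and $\varphi(v)<0$.
\item If $j\notin P(v)$, then $\beta(v)=\varphi(v)>0$. Hence $j\notin H_{m-1}(v)$, and $\nu(v)=\nu(v_l)$ for some $l$. In particular $H_{m-2}(v)=H_{m-2}(v_l)$, so \eqref{disjoint} gives (ii) and \eqref{join} gives (iii).
\end{itemize}
In both cases $u\to v$, and Lemma \ref{real} completes the proof.
\end{proof}

We can now collect the bounds announced in the introduction.

\begin{corollary}\label{summary}
There are constants $c_m>0$, depending only on $m$, for which the following hold. Every lower bound is given by a $C^\infty$ operator on a polytope.
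\begin{enumerate}
\item For all large $d$,
\[
c_3\,d^{1/9}(\log d)^{-1/3}\leq\tau_3(d)\leq\lceil\sqrt{d+1}\,\rceil .
\]
\item For each fixed $m\geq4$ and all large $d$,
\[
c_m\Bigl(\frac{\log d}{\log\log d}\Bigr)^{1/(m-3)}\leq\tau_m(d)\leq
\Bigl\lceil\bigl(\log_2(d+1)\bigr)^{1/(\lfloor m/2\rfloor-1)}\Bigr\rceil .
\]
\item Let $k\geq2$, $d\geq1$ and $L=\log_k\log_2(d+1)$. Then $\tau_m(d)>k$ if $2\leq m\leq L-2$, and $\tau_m(d)\leq k$ if $m\geq2L+3$.
\item For $m\geq2$ and $d\geq1$, we have $\tau_m(d)=1$ if and only if $m\geq d+1$.
\end{enumerate}
\end{corollary}
\begin{proof}
All upper bounds follow from Proposition \ref{ub}.

In Theorem \ref{mainthm} we can take $a=O(kn^2\log n)$. For $m=3$ we have $n=k+1$, and the required dimension is $4a^3=O(k^9\log^3k)$. For fixed $m\geq4$, the logarithm of the required dimension is $O(k^{m-3}\log k)$. In parts 1 and 2, let $k$ be the integer part of the left-hand side. If $c_m$ is small enough, the theorem applies and gives $\tau_m(d)\geq k+1$.

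In part 3, the condition $m\leq L-2$ gives $4k^m\leq k^{m+2}\leq\log_2(d+1)$, so Proposition \ref{chains} applies. The lower bound in part 4 is Example \ref{simplex}.
\end{proof}

\begin{remark}
We record what is sharp and what is left open.
\begin{enumerate}
\item For fixed $m$, the number $\tau_m(d)$ grows at least like a positive power of $d$ if and only if $m\leq3$. For $m=4$ the bounds differ by a factor $O(\log\log d)$.
\item We do not determine the exponent of $d$ for $m=3$, the exponent of $\log d$ for $m\geq5$, or the leading constant in the threshold of part 3.
\end{enumerate}
\end{remark}

\section{Applications}\label{appl}

\subsection{Variational inequality problem}

For a set-valued map $T:\R^d\rightrightarrows\R^d$ with non-empty compact values, put $f_T(x,y)=\max_{x^*\in T(x)}\langle x^*,y-x\rangle$. This function is convex and continuous in $y$. So the upper bounds apply without any continuity assumption on $T$.

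\begin{corollary}
Let $C\subset\R^d$ be non-empty, compact and convex, and let $f_T$ be $4$-cyclically quasi-monotone on $C$. Then there are $x_1,\dots,x_k\in C$, with $k\leq\lceil\log_2(d+1)\rceil$, such that every $y\in C$ satisfies, for some $l$,
\[
\langle y^*,y-x_l\rangle\geq0\quad\text{for all }y^*\in T(y).
\]
If order four is replaced by order three, $d^{1/9-o(1)}$ points may be necessary, even when $T$ is single-valued and smooth.
\end{corollary}
\begin{proof}
Apply parts 1 and 2 of Corollary \ref{summary}.
\end{proof}

\subsection{Quasi-equilibrium problem}

Given $K:C\rightrightarrows C$, this problem asks for $x\in K(x)$ with $f(x,y)\geq0$ for all $y\in K(x)$. It reduces to \eqref{EP} when $K\equiv C$. By \cite[Theorem 5.1]{CS}, it is solvable under the following assumptions:
\begin{itemize}
\item $K$ is closed and lower semi-continuous, with non-empty convex values;
\item the set $\{f\leq0\}$ is closed in $C\times C$, and every $F_x$ is convex;
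\item $f$ has the \emph{upper sign property}: if $f(tx+(1-t)y,x)\leq0$ for all $t\in\,]0,1[$, then $f(x,y)\geq0$;
\item $f$ has the \emph{fip$^*$}: $\co(A)$ meets $\bigcap_{y\in A}F_y$ for every finite non-empty $A\subset C$.
\end{itemize}
Proposition \ref{ub}, applied on $\co(A)$, shows that in $\R^d$ the last assumption can be replaced by $(d+1)$-cyclic quasi-monotonicity. Our examples measure how badly lower orders fail.

\begin{corollary}
Suppose that there is an $(m,k)$-example $(T,C)$ in $\R^d$. Then there is a continuous, skew-symmetric, $m$-cyclically quasi-monotone bifunction $f$ on $C$ such that:
\begin{enumerate}
\item with $K\equiv C$, all the assumptions above hold except the fip$^*$;
\item for any $x_1,\dots,x_k\in C$, there is a single $y\in C$ with $f(x_l,y)<0$ for all $l$.
\end{enumerate}
\end{corollary}
\begin{proof}
Set $f(x,y)=\max\{f_T(x,y),0\}-\max\{f_T(y,x),0\}$. It is continuous and satisfies $f(x,y)=-f(y,x)$. Since $f_T$ is quasi-monotone, $f(x,y)>0$ if and only if $f_T(x,y)>0$. So $f$ and $f_T$ have the same digraph and the same sets $F_x$.

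By continuity, $\{f\leq0\}$ is closed, and the hypothesis of the upper sign property gives $f(y,x)\leq0$, that is, $f(x,y)\geq0$. Finally, $\{x_1,\dots,x_k\}$ is not a Minty set. Hence some $y\in C$ has $f(x_l,y)=-f(y,x_l)<0$ for all $l$.
\end{proof}

In particular, for $d\geq2$, order $d$ cannot replace the fip$^*$ in \cite[Theorem 5.1]{CS}. Under order three, there are instances in which any $d^{1/9-o(1)}$ candidate solutions are ruled out by one and the same point.

\end{document}
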